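# Extremal Banach Spaces for a Quasi-Concave Ky Fan Minimax Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz Galán's concave-convex Ky Fan inequality fails if its concavity hypothesis is replaced by quasi-concavity. We measure how much of it is recovered when the maximizer may use the best of $k$ points, for functions that are 1-Lipschitz on their first variable and defined on weakly compact convex subsets of a unit ball. Let $1<p\le2\le q<\infty$ and suppose that $\gamma=1-1/p+1/q>1/2$. We construct a $p$-uniformly smooth, $q$-uniformly convex Banach space in which the worst error is at least of order $(\log k)^{-\gamma}$, and we show that no space of this class has an error of larger order. In particular, every exponent in $(1/2,1]$ occurs in a space of type 2. As a consequence, the exponent $1/2$ in Ivanov's no-dimension weak net theorem is optimal for the class of spaces of type 2.

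*Keywords:* Ky Fan's minimax inequality, inf-diagonal convexity, quasi-concavity, uniform convexity, weak nets.

*2020 Mathematics Subject Classification:* 49J35, 46B20, 52A35

## 1. One point, several points

Let $X$ be a nonempty set and $f:X\times X\to\mathbb R$. Besides the Ky Fan minimax inequality
$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\inf_{y\in X}f(x,y),\tag{KFI}$$
we consider its relaxation with $k$ points and error $e\ge0$,
$$\inf_{x\in X}f(x,x)\le\sup_{x_1,\dots,x_k\in X}\ \inf_{y\in X}\ \max_{i\le k}f(x_i,y)+e.\tag{KFI$_k$}$$

Following Ruiz Galán [16], $f$ is *inf-diagonally convex* on its second variable if
$$\inf_x f(x,x)\le\sup_x\sum_jt_jf(x,y_j)$$
for every finite family of points $y_j$ and convex weights $t_j$. This condition is necessary for (KFI). It is not sufficient, even when combined with quasi-concavity on the first variable, the hypothesis of Sion's theorem [17]. For example, on $X=[-1,1]$ take
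$$f(x,y):=\begin{cases}(xy)_+-y^2,&|y|\le1/2,\\0,&|y|>1/2.\end{cases}$$
This function is monotone in $x$, vanishes on the diagonal and satisfies $f(1,y)+f(-1,y)\ge0$. Nevertheless $\inf_yf(x,y)\le-1/4$ for every $x$.

Two known statements frame our problem. The first is [16, Theorem 3.1].

**Theorem 1.1.** *Let $X$ be a nonempty compact space. Let $f$ be upper semicontinuous on its first variable and inf-diagonally convex on its second. Suppose that, for all nonempty finite $X_0\subset X$ containing a fixed finite set, $f_{|X\times X_0}$ is supinf-concave, that is,*
$$\min_{y\in X_0}\sum_is_if(x_i,y)\le\max_{x\in X}\min_{y\in X_0}f(x,y)$$
*for every finite family of points $x_i$ and convex weights $s_i$. Then* (KFI) *holds.*

We ask how small the error in (KFI$_k$) can be made when quasi-concavity replaces the last hypothesis. Inf-diagonal convexity provides a good mixed strategy, so the $k$ points should come close to every convex set of large measure. Such sets of points are called *approximate weak nets*. They were introduced in Euclidean spaces by Adiprasito, Bárány, Mustafa and Terpai [1, Theorem 7.3]. Our second statement is Ivanov's extension [8, Theorem 3].

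**Theorem 1.2.** *Let $S$ be a finite subset of a Banach space $E$ of type $p>1$, let $\kappa>0$ and let $1\le n\le|S|$ be an integer. There is a set of at most $n^n\kappa^{-n}$ points whose distance from $\operatorname{conv}T$ is at most $C_E\,n^{-(1-1/p)}\operatorname{diam}S$ for every $T\subset S$ with $|T|\ge\kappa|S|$.*

Related results are surveyed in [15]. As for lower bounds, Matoušek [13] showed that exact weak nets in $\mathbb R^d$ can require $e^{c\sqrt d}$ points for a fixed $\kappa$. Ivanov and Kadets [9, Theorem 7.1] proved that in spaces of trivial type the radius cannot tend to zero. For half-spaces in Hilbert space the optimal size is polynomial [2, Theorem 2.1]. We know of no earlier space of nontrivial type in which the radius attainable with $k$ points was shown to decay more slowly than $1/\log k$.

Section 2 builds smooth and convex norms around exponentially large families of vectors. Our main result, Theorem 3.1, uses them to produce $p$-uniformly smooth, $q$-uniformly convex spaces in which the radius of weak nets and the error in (KFI$_k$) are at least of order $(\log k)^{-\gamma}$, provided that $\gamma=1-1/p+1/q>1/2$. This proviso is automatic if $p=2$ or $q=2$. Section 4 verifies that these examples are extremal.

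## 2. Several tools from uniform convexity

We write $B_E$ for the closed unit ball of $E$ and $p'$ for the exponent conjugate to $p$. On $\mathbb C^d$, $|\cdot|$ is the Euclidean norm and $\langle z,w\rangle=\sum_l z_lw_l$. Complex norms are used only for interpolation, and the resulting spaces are regarded as real spaces. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** A pair $(X,f)$ is *admissible* in a Banach space $E$ if

- $X\subset B_E$ is nonempty, convex and weakly compact,
- $f:X\times X\to\mathbb R$ is quasi-concave and 1-Lipschitz on its first variable, and
- $f$ is inf-diagonally convex on its second variable.

We denote by $e_k(E)$ the least $e\ge 0$ for which (KFI$_k$) holds for all admissible pairs.

The upper level sets of $f(\cdot,y)$ are closed and convex, hence weakly closed. So, in the weak topology, an admissible pair satisfies all the hypotheses of Theorem 1.1 except possibly supinf-concavity.

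Let $1<p\le2\le q<\infty$. A space is *$p$-uniformly smooth* if
$$\tfrac12(\|u+v\|+\|u-v\|)\le1+C\|v\|^p\quad\text{whenever }\|u\|=1.$$
It is *$q$-uniformly convex* if, for some $c_0>0$,
$$\left\|\tfrac12(u+v)\right\|\le1-c_0\|u-v\|^q\qquad(u,v\in B_E).\tag{1}$$
We use two-point forms of these properties, in the spirit of [4]. Put $M(u,v):=\big(\tfrac12\|u+v\|^2+\tfrac12\|u-v\|^2\big)^{1/2}$ and consider, for a constant $A\ge1$ and all $u,v$, the inequalities
$$M(u,v)^p\le\|u\|^p+A^p\|v\|^p,\tag{S$_p$}$$
$$M(u,v)^q\ge\|u\|^q+A^{-q}\|v\|^q.\tag{C$_q$}$$
They imply $p$-uniform smoothness and $q$-uniform convexity, respectively. The next lemma collects standard facts; compare [4, 7].

**Lemma 2.2.** *Fix $A$, and consider finite-dimensional complex spaces.*

(i) *$E$ satisfies* (S$_p$) *if and only if $E^*$ satisfies* (C$_{p'}$).

(ii) *Let $E_0,E_1$ be $\mathbb C^d$ with two norms, where $E_i$ satisfies* (S$_{p_i}$) *and* (C$_{q_i}$). *Then the complex interpolation space $[E_0,E_1]_\omega$ satisfies* (S$_p$) *and* (C$_q$), *where*
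$$\frac1p=\frac{1-\omega}{p_0}+\frac\omega{p_1},\qquad\frac1q=\frac{1-\omega}{q_0}+\frac\omega{q_1}.$$

(iii) (S$_p$) *and* (C$_q$) *pass to countable $\ell_2$-sums.*

*Proof.* Give $\{\pm1\}$ the uniform probability. Condition (S$_p$) says that $(u,v)\mapsto(u+v/A,u-v/A)$ is a contraction from $\ell_p^2(E)$ to $L_2(\{\pm1\};E)$. Condition (C$_q$) says that $(u+v,u-v)\mapsto(u,v/A)$ is a contraction from $L_2(\{\pm1\};E)$ to $\ell_q^2(E)$. The second map on $E^*$ is the adjoint of the first on $E$, which proves (i).

Part (ii) follows by interpolating these maps, since $[L_{p_0}(E_0),L_{p_1}(E_1)]_\omega=L_p([E_0,E_1]_\omega)$ isometrically [6, Theorems 4.1.2 and 5.1.2]. Part (iii) is Minkowski's inequality, because $p\le2\le q$. □

Call a finite family $W$ in $\mathbb R^d$ *$L$-Bessel* if every subfamily $V$ with at most $L$ members satisfies
$$\sum_{w\in V}|\langle z,w\rangle|^2\le16|z|^2\qquad(z\in\mathbb C^d).$$
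It suffices to check this for real $z$.

The following construction is the key step. An ordinary $\ell_r$-sum of the numbers $\langle z,w\rangle$ would grow with the cardinality of $W$. We avoid this by ignoring them below a threshold.

**Lemma 2.3.** *Let $2<r<\infty$, let $W$ be $L$-Bessel and put $\theta:=L^{1/r-1/2}$. There is a complex norm on $\mathbb C^d$ that satisfies* (S$_2$) *and* (C$_r$), *with a constant depending only on $r$, and such that*
$$\frac12\max_{w\in W}|\langle z,w\rangle|\le\|z\|\le\theta\max\Big\{16|z|,\ \sqrt L\max_{w\in W}|\langle z,w\rangle|\Big\}.\tag{2}$$

*Proof.* Constants in this proof depend only on $r$. Put $\tau:=L^{-1/r}$ and
$$\varphi(\zeta):=(|\zeta|-\tau)_+^r,\qquad\Psi(z):=(16\theta|z|)^2+\sum_{w\in W}\varphi(\langle z,w\rangle).$$
The function $\Psi$ is convex, of class $C^2$ over the reals, and invariant under unimodular scalars. Let $\|\cdot\|$ be the norm with unit ball $\{\Psi\le1\}$. Define also
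$$[z]:=\max_{|V|\le L}\Big(\sum_{w\in V}|\langle z,w\rangle|^r\Big)^{1/r}.$$

Since $L\tau^2=\theta^{-2}$, the Bessel property gives
$$16\theta|z|\le4\ \Rightarrow\ |\langle z,w\rangle|>\tau\text{ for fewer than $L$ members }w.\tag{3}$$
Moreover,
$$16\theta|z|\le\|z\|,\qquad[z]\le2\|z\|,\qquad\|z\|\le2\max\{16\theta|z|,[z]\}.\tag{4}$$
The first inequality is clear. The second follows from Minkowski's inequality and $\tau L^{1/r}=1$. For the third, if the maximum is at most $1/2$, then (3) gives $\Psi(z)\le1/4+2^{-r}\le1$.

The left side of (2) is contained in (4). If the right side of (2) is at most 1, then all the terms $\varphi(\langle z,w\rangle)$ vanish and $\Psi(z)\le1$. This proves (2).

*Upper estimates for $\Psi$.* The Hessian of $\varphi$ vanishes for $|\zeta|\le\tau$. Elsewhere its eigenvalues are
$$r(r-1)(|\zeta|-\tau)^{r-2}\quad\text{and}\quad r(|\zeta|-\tau)^{r-1}/|\zeta|.$$
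Both are at most $r^2|\zeta|^{r-2}$, and both are at least $(|\zeta|/2)^{r-2}$ when $|\zeta|\ge2\tau$. By (3), Hölder's inequality and (4),
$$D^2\Psi(z)(h,h)\le2\|h\|^2+r^2[z]^{r-2}[h]^2\le C\|h\|^2\qquad(\|z\|\le4).\tag{5}$$
We have $\Psi(0)=0$, $D\Psi(0)=0$, and $\Psi=1$ on the unit sphere. Hence convexity and (5), applied along rays, give
$$\|z\|\le\Psi(z)\le1+C(\|z\|-1)\qquad(1\le\|z\|\le4).\tag{6}$$

*A lower estimate for $\Psi$.* For all $\zeta,\eta\in\mathbb C$,
$$\tfrac12\big(\varphi(\zeta+\eta)+\varphi(\zeta-\eta)\big)-\varphi(\zeta)\ge c|\eta|^r-\tau^{r-2}|\eta|^2.\tag{7}$$
If $|\eta|\le8\tau$, this follows from convexity as soon as $c\le8^{2-r}$. Otherwise, write the left side as
$$\frac12\int_{-1}^1(1-|s|)\,D^2\varphi(\zeta+s\eta)(\eta,\eta)\,ds.$$
Outside an interval of length at most $1/2$ we have $|\zeta+s\eta|\ge|\eta|/4\ge2\tau$. So this expression is at least $\frac14\,8^{2-r}|\eta|^r$, and (7) follows.

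Apply (7) on a subfamily attaining $[h]$, and use convexity for the other members of $W$. Since $\tau^{r-2}=\theta^2$, the Bessel property yields
$$\tfrac12\big(\Psi(u+h)+\Psi(u-h)\big)-\Psi(u)\ge(256-16)\theta^2|h|^2+c[h]^r\ge c\|h\|^r\tag{8}$$
for $\|h\|\le1$, where the last step uses (4).

*Passage to the norm.* Both (S$_2$) and (C$_r$) are trivial for $u=0$, so let $\|u\|=1$. By convexity, $D\Psi(u)(u)\ge1$, and the real functional $\Lambda:=D\Psi(u)/D\Psi(u)(u)$ has norm 1, with $\Lambda(u)=1$. If $\Lambda(h)=0$, then $\|u\pm h\|\ge1$, and (5), (6) and (8) give
$$\|u\pm h\|\le1+C\|h\|^2\qquad(\|h\|\le2),\tag{9}$$
$$\tfrac12(\|u+h\|+\|u-h\|)\ge1+c\|h\|^r\qquad(\|h\|\le1).\tag{10}$$
Decompose an arbitrary $v$ as $tu+h$, with $t=\Lambda(v)$. Then $\Lambda(h)=0$, $|t|\le\|v\|$ and $\|h\|\le2\|v\|$.

If $\|v\|\le1/2$, then by (9)
$$\|u\pm v\|=(1\pm t)\Big\|u\pm\frac h{1\pm t}\Big\|\le1\pm t+C\|v\|^2,$$
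so $M(u,v)^2\le1+C\|v\|^2$. For $\|v\|>1/2$ the latter bound follows from the triangle inequality. This proves (S$_2$).

For (C$_r$), suppose first that $\|v\|\le1$. If $|t|\ge\|v\|/2$, then $\|u\pm v\|\ge1\pm t$ gives $M(u,v)^2\ge1+\|v\|^2/4$. Otherwise $|t|\le1/2$ and $\|h\|\ge\|v\|/2$. The convex function $s\mapsto\|u+sh\|$ has its minimum at $0$, so
$$\|u\pm v\|\ge(1\pm t)\|u\pm h/2\|\ge1\pm t+\tfrac12\big(\|u\pm h/2\|-1\big),$$
and (10) applies to $h/2$. In both cases $M(u,v)^r\ge1+c\|v\|^r$.

Finally, let $\|v\|>1$. Then $M(u,v)\ge\|v\|$, and also $M(u,v)\ge M(u,v/\|v\|)$ because $M(u,\cdot)$ is convex and even. Therefore
$$M(u,v)^r\ge\max\{1+c,\|v\|^r\}\ge1+\frac c{1+c}\|v\|^r.\qquad\square$$

We apply Lemma 2.3 to random sign vectors. The first part of the next proof is the usual argument for the restricted isometry property [5].

**Lemma 2.4.** *There is an absolute constant $n_0$ with the following property. For integers $\lambda\ge1$ and $n\ge n_0$, put*
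$$d:=\lambda n^2,\qquad L:=64n,\qquad N:=\lfloor e^{\lambda n/512}\rfloor.$$
*There are two $L$-Bessel families $a_1,\dots,a_N$ and $b_1,\dots,b_N$ of unit vectors in $\mathbb R^d$, with the $a_i$ distinct, such that*

(i) *$|\langle a_i,b_j\rangle|\le n^{-1/2}$ for all $i,j$, and*

(ii) *for each $j$, at least $2\cdot64^{-\lambda}N$ indices $i$ satisfy $\langle a_i,b_j\rangle\ge1/(2n)$.*

*Proof.* Choose all the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. We show that each requirement fails with probability tending to zero as $n\to\infty$, uniformly in $\lambda$.

A Rademacher sum $\xi$ of variance 1 satisfies $\mathbb Ee^{\xi^2/4}\le\sqrt2$. Hence, for fixed real coefficients with $\sum t_i^2=1$,
$$\mathbb P\Big(\big|\sum t_ia_i\big|>2\Big)\le2^{d/2}e^{-d}\le e^{-d/2}.$$
The unit sphere of $\mathbb R^L$ has a $1/2$-net with at most $5^L$ points, and an operator bounded by 2 on this net has norm at most 4. Passing to adjoints, both families are $L$-Bessel except with probability $2(5N)^Le^{-d/2}$. This tends to zero, since $L\log N\le d/8$.

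Two of the $a_i$ coincide with probability at most $N^22^{-d}$. By Hoeffding's inequality, (i) fails with probability at most $2N^2e^{-\lambda n/2}$.

For (ii), condition on $b_j$ and split $d\langle a_i,b_j\rangle$ into $\lambda$ independent sums of $n^2$ signs. By symmetry and the Paley–Zygmund inequality, each sum is at least $n/2$ with probability at least $3/32$. So the events $\langle a_i,b_j\rangle\ge1/(2n)$, $i\le N$, are independent and have probability at least $(3/32)^\lambda$. This number is at least $4\cdot64^{-\lambda}$, and at least $N^{-1/2}$ for large $n$. By Chernoff's inequality, (ii) fails with probability at most $Ne^{-\sqrt N/8}$. □

## 3. The lower bound

We now state the main result. In the proof of (i), central points are avoided with one half-space and the remaining points are cut off one at a time. This idea comes from Matoušek [13].

**Theorem 3.1.** *Let $1<p\le2\le q<\infty$ and suppose that $\gamma:=1/p'+1/q>1/2$. There is a $p$-uniformly smooth and $q$-uniformly convex Banach space $E$ with the following properties, where $c>0$ and $n_0$ are absolute constants.*

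(i) *For every $0<\kappa\le1/64$ and every integer $n\ge n_0$ there is a finite set $S\subset B_E$ such that, whenever $F\subset E$ has at most $\kappa^{-cn}$ points, some $T\subset S$ satisfies*
$$|T|\ge\kappa|S|\quad\text{and}\quad\operatorname{dist}(F,\operatorname{conv}T)\ge n^{-\gamma}/256.$$

(ii) *For every $k\ge2$ there is an admissible pair $(X,f)$ in $E$ such that $X$ is a polytope, $f$ is jointly continuous and vanishes on the diagonal, and*
$$\max_{x_1,\dots,x_k\in X}\ \min_{y\in X}\ \max_{i\le k}f(x_i,y)\le-c(\log k)^{-\gamma}.$$
*In particular, $e_k(E)\ge c(\log k)^{-\gamma}$.*

*Proof. The space.* Define $r\in[2,\infty)$ by $1/r=\gamma-1/2$. Fix $\lambda$ and $n$, take the vectors of Lemma 2.4, and put $\theta:=L^{1/r-1/2}=L^{\gamma-1}$. We claim that there are a norm on $\mathbb C^d$ and numbers $\alpha,\alpha'>0$ such that (S$_p$) and (C$_q$) hold with a constant depending only on $r$, and
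$$\|a_i\|\le\alpha,\qquad|\langle z,b_j\rangle|\le\alpha'\|z\|,\qquad\alpha\alpha'=32\theta\tag{11}$$
for all $i$, $j$ and $z$.

If $r=2$, then $p=q=2$ and the Euclidean norm will do. Let $r>2$. Let $E_0$ be the space that Lemma 2.3 associates with $(b_j)$, and let $E_1$ be the dual of the space that it associates with $(a_i)$. By (2), Lemma 2.4(i) and Lemma 2.2(i):

- $E_0$ satisfies (S$_2$) and (C$_r$), and (11) holds with $(\alpha,\alpha')=(16\theta,2)$;
- $E_1$ satisfies (S$_{r'}$) and (C$_2$), and (11) holds with $(\alpha,\alpha')=(2,16\theta)$.

Since $1/r\le1/q\le1/2$, there is $\omega\in[0,1]$ with $1/q=(1-\omega)/r+\omega/2$. The definition of $r$ then gives $1/p=(1-\omega)/2+\omega/r'$. Take $[E_0,E_1]_\omega$, meaning $E_\omega$ if $\omega\in\{0,1\}$. It satisfies (S$_p$) and (C$_q$) by Lemma 2.2(ii). By interpolation it satisfies (11) with $\alpha=(16\theta)^{1-\omega}2^\omega$ and $\alpha'=2^{1-\omega}(16\theta)^\omega$. This proves the claim.

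Let $E$ be the $\ell_2$-sum of these spaces over all $\lambda\ge1$ and $n\ge n_0$. By Lemma 2.2(iii), it is $p$-uniformly smooth and $q$-uniformly convex.

*Proof of* (i). Put $\lambda:=\lfloor\log_{64}(1/\kappa)\rfloor\ge1$, so that $64^{-\lambda}\ge\kappa$. In the summand indexed by $(\lambda,n)$, set
$$u_i:=a_i/\alpha,\qquad\ell_j:=\operatorname{Re}\langle\cdot,b_j\rangle/\alpha',\qquad\varepsilon:=\frac1{256n\theta}\ge\frac{n^{-\gamma}}{256}.$$
Extend $\ell_j$ by zero to the other summands. Then $S:=\{u_1,\dots,u_N\}\subset B_E$, $\|\ell_j\|\le1$ and $\ell_j(u_i)=8n\varepsilon\langle a_i,b_j\rangle$. By Lemma 2.4(ii), each set
$$T_j:=\{u\in S:\ell_j(u)\ge4\varepsilon\}$$
has at least $2\cdot64^{-\lambda}N$ points.

Let $Z$ be the convex hull of all averages of $L$ distinct points of $S$. If $z\in Z$, the Bessel property of $(a_i)$ gives $|\alpha z|\le4/\sqrt L$. The Bessel property of $(b_j)$ then shows that $\langle\alpha z,b_j\rangle>16/L=1/(4n)$ for fewer than $L$ indices $j$. That is,
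$$z\in Z\ \Rightarrow\ \ell_j(z)>2\varepsilon\text{ for fewer than $L$ indices }j.\tag{12}$$

Let $F\subset E$ be nonempty, with $L|F|\le64^{-\lambda}N$. Call a point of $F$ *central* if its distance from $Z$ is at most $\varepsilon$. By (12), there is an index $j$ such that $\ell_j(z)\le3\varepsilon$ for all central $z$. These points are at distance at least $\varepsilon$ from $\operatorname{conv}T_j$.

If $z\in F$ is not central, there is a real functional $g_z$ of norm 1 with $g_z(z)>\max_Zg_z+\varepsilon$. Fewer than $L$ points $u\in S$ satisfy $g_z(u)>\max_Zg_z$, since the average of $L$ such points would lie in $Z$. Delete these points from $T_j$, for every noncentral $z$. The remaining set $T$ has at least $64^{-\lambda}N\ge\kappa|S|$ points, and $\operatorname{dist}(F,\operatorname{conv}T)\ge\varepsilon$.

After enlarging $n_0$, we have $64^{-\lambda}N/L\ge e^{\lambda n/1024}\ge\kappa^{-cn}$. This proves (i).

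*Proof of* (ii). Apply (i) with $\kappa=1/64$ and the least $n\ge n_0$ such that $64^{cn}\ge k$. Then $n\le C\log k$. Put $X:=\operatorname{conv}S$ and $\eta:=n^{-\gamma}/256$. For nonempty $T\subset S$, define
$$G_T(x):=\big(\eta-\operatorname{dist}(x,\operatorname{conv}T)\big)_+.$$
This function is quasi-concave and 1-Lipschitz. Let $\mathcal T$ consist of the sets $T$ with $|T|\ge|S|/64$ for which $G_T$ vanishes somewhere on $X$.

For $T\in\mathcal T$ we have $G_T(X)=[0,\eta]$. Thus
$$U_T:=\{y\in X:\eta/128<G_T(y)<\eta/64\}$$
is infinite and open in $X$. As $\mathcal T$ is finite, we can choose distinct points $y_T\in U_T$ and continuous functions $\psi_T:X\to[0,1]$, with pairwise disjoint supports contained in $U_T$, such that $\psi_T(y_T)=1$. Define
$$f(x,y):=\sum_{T\in\mathcal T}\psi_T(y)\big(G_T(x)-G_T(y)\big).$$

The function $f$ is continuous and vanishes on the diagonal. For each $y$ at most one term is present, so $f(\cdot,y)$ is quasi-concave and 1-Lipschitz. The average of $G_T$ over $S$ is at least $\eta/64$, and therefore
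$$\frac1{|S|}\sum_{x\in S}f(x,y)\ge0\qquad(y\in X).$$
Hence every convex combination of functions $f(\cdot,y)$ is nonnegative at some point of $S$. So $f$ is inf-diagonally convex.

Given $x_1,\dots,x_k\in X$, part (i) provides $T\in\mathcal T$ with $G_T(x_i)=0$ for all $i$. Then $f(x_i,y_T)<-\eta/128$ for all $i$, which proves (ii). □

## 4. Optimality of the examples

We now check that no space of the same class is worse. Throughout this section $1<p\le2\le q<\infty$ are arbitrary, $\gamma=1/p'+1/q$, and $E$ is $p$-uniformly smooth and $q$-uniformly convex. Constants may depend on $E$, $p$ and $q$. Recall that $E$ has type $p$ [11, Theorem 1.e.16]. In particular,
$$\mathbb E\Big\|\sum_{i\le s}\sigma_ix_i\Big\|\le Cs^{1/p}$$
for $x_i\in B_E$ and independent random signs $\sigma_i$.

Let $\mu$ be a probability measure with finite support $S\subset B_E$. For nonempty $T\subset S$, let $\mu_T$ be $\mu$ conditioned on $T$, and let $m_T$ be its barycenter. For probability measures $\nu,\nu'$ on $S$, define the pseudometric
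$$D(\nu,\nu'):=\sup\Big\{\Big|\int(g(x)-t)_+\,d(\nu-\nu')(x)\Big|:\ g\in B_{E^*},\ |t|\le1\Big\}.$$
Taking $t=-1$ shows that $D$ dominates the distance between barycenters. The next lemma is a variant of Maurey's sampling argument [14].

**Lemma 4.1.** *Let $0<\delta\le1$ and let $s\ge1$ be an integer. Among the sets $T\subset S$ with $\mu(T)\ge\delta$ one can select at most $2\delta^{-s}$, so that each such $T$ satisfies $D(\mu_T,\mu_{T'})\le Cs^{-1/p'}$ for some selected $T'$.*

*Proof.* Let $\hat\mu$ be the empirical measure of $s$ independent samples $\xi_i$ from $\mu_T$. Symmetrization and the contraction principle, each of which costs a factor 2 [10, Lemma 6.3 and Theorem 4.12], give
$$\mathbb E\,D(\hat\mu,\mu_T)\le\frac4s\Big(\mathbb E\big\|\sum\sigma_i\xi_i\big\|+\mathbb E\big|\sum\sigma_i\big|\Big)\le C_1s^{-1/p'}.$$
Thus the $s$-tuples whose empirical measure is within $2C_1s^{-1/p'}$ of $\mu_T$ form a set of $\mu^{\otimes s}$-measure at least $\delta^s/2$. Two such sets of tuples are disjoint if the corresponding measures are more than $4C_1s^{-1/p'}$ apart. A maximal family with this separation has the required properties. □

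The next proof combines a core-set argument, as in [3], with the counting used for sample compression [12].

**Proposition 4.2.** *For $0<\kappa\le1/2$ and every integer $n\ge1$, there is a set $F\subset\operatorname{conv}S$ of at most $\kappa^{-Cn}$ points such that $\operatorname{dist}(F,\operatorname{conv}T)\le Cn^{-\gamma}$ whenever $T\subset S$ and $\mu(T)\ge\kappa$.*

*Proof.* Put $\delta:=\kappa^{2n}/2$ and, for $\mu(T)\ge\kappa$,
$$Z(T):=\operatorname{conv}\{m_R:R\subset T,\ \mu(R)\ge\delta\}.$$
By Lemma 4.1, there is a set $Q\subset\operatorname{conv}S$ of at most $2\delta^{-n}$ points such that every $m_R$ with $\mu(R)\ge\delta$ is within $\rho:=Cn^{-1/p'}$ of $Q$. With $c_0$ as in (1), set
$$\varepsilon:=\rho(c_0n)^{-1/q}\le Cn^{-\gamma}.$$

Let $\mathcal A$ be any nonempty family of subsets of $S$ of measure at least $\kappa$. Let $\beta$ be the maximum, over $z\in\operatorname{conv}S$, of the proportion of $T\in\mathcal A$ with $\operatorname{dist}(z,Z(T))\le\varepsilon$. We claim that
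$$\beta\ge\delta^2/8.\tag{13}$$

Choose $T_1,\dots,T_{2n}$ independently and uniformly from $\mathcal A$, and let $R$ be their intersection. Jensen's inequality gives $\mathbb E\mu(R)\ge\kappa^{2n}=2\delta$. So $\mu(R)\ge\delta$ with probability at least $\delta$.

For $a\in Q$ and $I\subset\{1,\dots,2n\}$, let $\pi(a,I)$ be the point of $\bigcap_{j\in I}Z(T_j)$ nearest to $a$, if this intersection is nonempty. We agree that $\pi(a,\emptyset)=a$.

Suppose that $\mu(R)\ge\delta$, and choose $a\in Q$ within $\rho$ of $m_R$. Since $m_R$ belongs to every $Z(T_j)$, all the points $\pi(a,I)$ exist and are within $\rho$ of $a$. If $z=\pi(a,I)$ is more than $\varepsilon$ away from some $Z(T_j)$, put $z'=\pi(a,I\cup\{j\})$. By the minimality of $z$ and (1), rescaled by $\|z'-a\|\le\rho$,
$$\|z-a\|\le\Big\|\frac{z+z'}2-a\Big\|\le\|z'-a\|-c_0\varepsilon^q\rho^{1-q}=\|z'-a\|-\frac\rho n.$$
Starting from $I=\emptyset$, we therefore reach a set $I$ with $|I|\le n$ such that $\pi(a,I)$ is within $\varepsilon$ of all the $Z(T_j)$.

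For fixed $a$ and $I$ with $|I|\le n$, the latter event has probability at most $\beta^n$, because $\pi(a,I)$ depends only on the sets indexed by $I$. Hence $\delta\le2\delta^{-n}4^n\beta^n$, which implies (13).

Now apply Lemma 4.1 with threshold $\kappa$ and $s:=\lceil(n/\delta)^{p'}\rceil$, and call the selected family $\mathcal A_0$. Apply (13) repeatedly to its members not yet served. We obtain a set $F$ within $\varepsilon$ of $Z(T')$ for every $T'\in\mathcal A_0$, with
$$|F|\le1+8\delta^{-2}\log(2\kappa^{-s})\le\kappa^{-Cn}.$$

Finally, let $\mu(T)\ge\kappa$ and choose $T'\in\mathcal A_0$ with $D(\mu_T,\mu_{T'})\le C\delta/n$. Let $g\in B_{E^*}$ and $t:=\max_Tg$, so that $(g-t)_+$ vanishes on $T$. For $R\subset T'$ with $\mu(R)\ge\delta$, we have
$$g(m_R)-t\le\frac1\delta\int(g-t)_+\,d\mu_{T'}\le\frac Cn.$$
By the Hahn–Banach theorem, every point of $Z(T')$ is within $C/n$ of $\operatorname{conv}T$. Since $\gamma\le1$, it follows that $\operatorname{dist}(F,\operatorname{conv}T)\le\varepsilon+C/n\le Cn^{-\gamma}$. □

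**Theorem 4.3.** *Every $p$-uniformly smooth and $q$-uniformly convex Banach space $E$ satisfies $e_k(E)\le C(\log k)^{-\gamma}$ for $k\ge2$. Consequently, if $\gamma>1/2$, the space of Theorem 3.1 satisfies*
$$c(\log k)^{-\gamma}\le e_k(E)\le C(\log k)^{-\gamma}.$$

*Proof.* Let $(X,f)$ be admissible, and let $\mu$ be a finitely supported probability measure on $X$. Given $n\ge1$, apply Proposition 4.2 with the parameters $2^{-j}$ and $\lceil n/j\rceil$, for $j=1,\dots,n$. The union $F\subset X$ of the resulting sets has at most $2^{Cn}$ points. The $j$-th radius is at most $j\varepsilon$, where $\varepsilon:=Cn^{-\gamma}$.

Let $g$ be quasi-concave and 1-Lipschitz on $X$, and put $b:=\max_Fg$. The set $\{g>b+j\varepsilon\}$ is convex and contains no point within $j\varepsilon$ of $F$. Its measure is therefore less than $2^{-j}$, for $1\le j\le n$. Since $g\le b+2$,
$$\int g\,d\mu\le b+\varepsilon\sum_{j=0}^{n-1}2^{-j}+2^{1-n}\le\max_Fg+Cn^{-\gamma}.$$
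Choose $n$ proportional to $\log k$; for bounded $k$, use instead any single point, which gives error at most 2. We obtain points $x_1,\dots,x_k\in X$, depending on $\mu$, such that
$$\max_{i\le k}f(x_i,y)\ge\int f(x,y)\,d\mu(x)-e\qquad(y\in X),\tag{14}$$
where $e:=C(\log k)^{-\gamma}$.

We finish as in the proof of Theorem 1.1 in [16]. We may assume that $v:=\inf_xf(x,x)$ is finite. Fix $y_1,\dots,y_l\in X$ and $\eta>0$. The convex hull of the vectors $(f(x,y_j))_{j\le l}$, $x\in X$, meets $(v-\eta,\infty)^l$. Otherwise, separation would give convex weights with $\sup_x\sum_jt_jf(x,y_j)\le v-\eta$, contrary to inf-diagonal convexity. So some finitely supported $\mu$ satisfies $\int f(x,y_j)\,d\mu(x)>v-\eta$ for all $j$.

By (14), the sets
$$\Big\{(x_1,\dots,x_k)\in X^k:\max_{i\le k}f(x_i,y)\ge v-e-\eta\Big\}\qquad(y\in X,\ \eta>0)$$
have the finite intersection property. They are weakly compact, so they have a common point. This proves (KFI$_k$). □

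Let us point out what this gives for $p=2$. For every $\gamma\in(1/2,1]$ there is a 2-uniformly smooth space, hence a space of type 2, in which $e_k$ has exactly the order $(\log k)^{-\gamma}$. Thus the type of a space does not determine the error. Likewise, Theorem 3.1(i) and Proposition 4.2 show that in these spaces the optimal size of a weak net of small radius $\varepsilon$ is $\kappa^{-\Theta(\varepsilon^{-1/\gamma})}$, uniformly for $\kappa\le1/64$.

**Corollary 4.4.** *There is no $\eta>0$ for which Theorem 1.2 holds in all spaces of type 2 with $n^{-1/2-\eta}$ in place of $n^{-1/2}$.*

*Proof.* Take $p=2$ and $q>\max\{2,1/\eta\}$ in Theorem 3.1, and put $\kappa=1/64$. By part (i), applied with a parameter of order $n\log n$, there are sets $S\subset B_E$ for which $(64n)^n$ points cannot achieve a radius smaller than $c(n\log n)^{-1/2-1/q}$. Such a set has more than $n$ points, since otherwise it would itself be a net of radius zero. For large $n$, the required radius exceeds any fixed multiple of $n^{-1/2-\eta}$. □

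We have not determined the worst order of $e_k$ when $1/p'+1/q\le1/2$. Theorem 4.3 still applies there. Theorem 3.1, used with larger $p$ or smaller $q$, then gives only lower bounds of order $(\log k)^{-1/2-\eta}$, for each $\eta>0$.
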